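\documentclass{amsart}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
Incremental input-to-state stability bounds the distance between two trajectories in terms of the distances between their initial states and between their inputs. Jagtap and Zamani designed a backstepping controller enforcing this property in the $k$-th moment, $k\geq2$, for fully actuated stochastic Hamiltonian systems with jumps under global Lipschitz assumptions. Here, we give a short proof of their theorem that uses no Lyapunov function, under the same assumptions and for their whole range of gains. The assumptions force the inertia matrix to be constant, the closed loop splits into two first-order filters, and stability reduces to one scalar loop-gain inequality. The controller we treat is the one constructed in their proof. It is misprinted in the statement of the theorem in the arXiv version, and we show by an example that the misprinted statement is false.
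\end{abstract}

\title[A Small-Gain Proof of Incremental Stability]{A Small-Gain Proof of Incremental Stability under Backstepping for Lipschitz Stochastic Hamiltonian Systems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
An incrementally stable system forgets its initial state: two trajectories driven by the same input approach one another, wherever they start. For stochastic control systems, this property is the basis of a construction of finite abstractions, and hence of automated controller synthesis \cite{ZMM14}.

For deterministic systems, the property is usually verified through a contraction metric \cite{LS98} or an incremental Lyapunov function \cite{Ang02}. Backstepping schemes that enforce it were developed in \cite{ZT11,ZvdWM13}. For stochastic systems, examples of contraction results include those on diffusions with independent noises \cite{PTS09}, on L\'evy noise \cite{HC21}, and on diffusions with a common noise \cite{KLS26}. A backstepping design for stochastic Hamiltonian systems was given in \cite{WCS12}.

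Jagtap and Zamani \cite[Theorem 3.2]{JZ18} obtained an explicit controller making a stochastic Hamiltonian system with jumps incrementally input-to-state stable in the $k$-th moment. Their proof, the only one known to us, builds a Lyapunov function for each of two subsystems and estimates the two generators. It splits every cross term into pure powers, balances the resulting coefficients, and concludes through a separate Lyapunov theorem and a change of metric.

The objective of this paper is a simpler proof under the same global Lipschitz assumptions. It rests on two observations. First, those assumptions force the inertia matrix to be constant. The closed-loop drift is therefore linear, and the position error is a weighted time average of a single process $y$ that receives all the noise. Second, if errors are measured in $L^k(\Omega)$, the cross terms need not be split: input, diffusion, and jumps are bounded together by one monotone homogeneous function, and only its value at one point matters. The proof thus consists of a linear substitution, a scalar inequality, and one application of It\^o's formula followed by taking a supremum. It needs no Lyapunov function, Lyapunov theorem, or Gronwall inequality, and the same computation covers $k=2$. It also allows smaller gains. The statement in \cite{JZ18} differs in two places from what is proved there. Remark \ref{rem:statement} explains how we treat these, and Section \ref{IV} shows that the statement does need a correction.

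The ingredients are classical. The last step is a small-gain argument \cite{Zam66,JTP94}, with an exponential weight as in Halanay's inequality \cite{Hal66}. See \cite{DHS97} for a small-gain theorem with state-dependent white noise, and \cite{LL20} for estimates of suprema of moments by variation of constants under L\'evy noise. Combining It\^o's formula with H\"older's inequality to bound moments is an old device \cite{Zak67}. Variables like $y$ are familiar from robot control \cite{SL87}; ours is the backstepping variable of \cite{JZ18} with the two closed-loop poles interchanged. The pointwise bound on the second-order It\^o term is the same as in \cite{JZ18}.

\section{Stochastic Control Systems}\label{II}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm, so that $\|A\|_F^2\leq\min\{n,r\}\|A\|^2$ for $A\in\R^{n\times r}$. For a signal $w$, $\|w\|_\infty$ is the essential supremum of $\|w(t)\|$ over $t\geq0$. For a random vector $Z$, $\|Z\|_{L^k}=(\EE[\|Z\|^k])^{1/k}$. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning. All references to statements and formulas of \cite{JZ18} are to the arXiv version.

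\subsection{Stochastic control systems}
Fix a probability space with a filtration $(\mathcal{F}_t)_{t\geq0}$ satisfying the usual conditions. It carries an $r$-dimensional Brownian motion $W$ and Poisson processes $P^1,\ldots,P^{\tilde r}$ relative to this filtration, all independent. The rate of $P^i$ is $\lambda_i$, and $\lambda=\sum_i\lambda_i$. We consider systems
\begin{equation}\label{sde}
\diff\xi=f(\xi,\upsilon)\diff t+\sigma(\xi)\diff W_t+\rho(\xi)\diff P_t
\end{equation}
with progressively measurable, locally integrable inputs $\upsilon$. When the coefficients are globally Lipschitz, each $\mathcal{F}_0$-measurable initial state $a$ determines a unique c\`adl\`ag solution $\xi_{a\upsilon}$. We refer to \cite{OS05} for such equations and for It\^o's formula with jumps.

\subsection{Incremental stability for stochastic control systems}
The following notion compares two solutions driven by the same $W$ and $P$.

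\begin{definition}[{\cite[Definition 2.2]{JZ18}}]
System \eqref{sde} is $\delta_\exists$-ISS-M$_k$ if, for some metric $\mathbf{d}$, some $\beta\in\mathcal{KL}$, and some $\gamma\in\mathcal{K}_\infty$, the bound
\begin{equation}\label{iss}
\EE[\mathbf{d}(\xi_{a\upsilon}(t),\xi_{a'\upsilon'}(t))^k]\leq\beta(\EE[\mathbf{d}(a,a')^k],t)+\gamma(\EE[\|\upsilon-\upsilon'\|_\infty^k])
\end{equation}
holds for all $t\geq0$, all initial states $a,a'$, and all inputs $\upsilon,\upsilon'$.
\end{definition}

\section{Analysis of the Backstepping Design}\label{III}
The systems considered in \cite{JZ18} have state $\xi=[\q;\p]\in\R^{2n}$ and dynamics
\begin{equation}\label{ham}
\Sigma:\left\{\begin{aligned}
\diff\q&=M^{-1}(\q)\p\diff t,\\
\diff\p&=\big(\eta(\q,\p)+G(\q)\upsilon\big)\diff t+\sigma(\q)\diff W_t+\rho(\q)\diff P_t.
\end{aligned}\right.
\end{equation}
The inertia matrix $M(q)$ is symmetric and positive definite, $G(q)$ is square and invertible, and $\eta=-\partial_qH+b$ collects the Hamiltonian and damping forces. We use the following assumptions of \cite{JZ18}: the maps $\sigma$ and $\rho$ have global Lipschitz constants $L_\sigma,L_\rho\geq0$, and there are $L_1,L_2>0$ such that
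\begin{equation}\label{lip}
\|M^{-1}(q)p-M^{-1}(q')p'\|\leq L_1\|q-q'\|+L_2\|p-p'\|\qquad\text{for all }q,q',p,p'\in\R^n.
\end{equation}

Given $k$, let $r_1=\frac{k}{k-1}$ and $s_1=k$. Let $r_2,s_2>1$ be any exponents with $\frac1{r_2}+\frac1{s_2}=1$, and let $\varepsilon_1,\varepsilon_2>0$ be arbitrary. We abbreviate the constants of the design by
\begin{gather*}
A_i=\frac{\varepsilon_i^{r_i}}{r_i},\quad B_i=\frac{1}{s_i\varepsilon_i^{s_i}}\quad(i=1,2),\qquad A_3=\frac{2^{k-1}L_\rho^k}{k},\quad B_3=\frac{2^{k-1}-1}{k},\\
S=\tfrac12\min\{n,r\}L_\sigma^2(k-1),\\
\kappa_0=L_2A_1+SA_2+\lambda A_3,\qquad c=L_2B_1+SB_2+\lambda B_3.
\end{gather*}

\begin{theorem}\label{main}
Let $\Sigma$ satisfy the above assumptions and let $k>2$. For every $\kappa_1>\kappa_0$, the feedback
\begin{equation}\label{law}
\upsilon=G^{-1}(\q)\Big(-\eta(\q,\p)-\kappa_1\frac{\diff M(\q)}{\diff t}\q+\kappa_1^2M(\q)\q-(2\kappa_1+c)\big(\p+\kappa_1M(\q)\q\big)+\hat\upsilon\Big)
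\end{equation}
makes $\Sigma$ $\delta_\exists$-ISS-M$_k$ with respect to $\hat\upsilon$. More precisely, for every metric $\mathbf{d}$ induced by a norm and every $\delta\in(0,\kappa_1-\kappa_0)$, there is $C>0$ such that \eqref{iss} holds with $\beta(s,t)=C\e^{-k\delta t}s$ and $\gamma(s)=Cs$.
\end{theorem}

\begin{remark}\label{rem:statement}
The gain condition of \cite[Theorem 3.2]{JZ18} is
\begin{equation}\label{oldgain}
\kappa_1>L_1+\max\{L_2,1\}A_1+SA_2+\lambda A_3,
\end{equation}
which implies $\kappa_1>\kappa_0$. The statement of that theorem has $(r_2,s_2)=(\frac k{k-2},\frac k2)$, whereas its proof has $(r_2,s_2)=(\frac k2,\frac k{k-2})$. Theorem \ref{main} covers both choices.

The feedback \eqref{law} is the one constructed and analyzed in \cite{JZ18}, between formulas (3.16) and (3.17), and it has the form given in \cite[Corollary 3.3]{JZ18}. In formulas (3.5) and (3.23) of that paper it is transcribed as
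\begin{equation}\label{misprint}
\upsilon=G^{-1}(\q)\Big(-\eta(\q,\p)+\kappa_1\frac{\diff M(\q)}{\diff t}\q-\kappa_1^2M(\q)\q-c\big(\p+\kappa_1M(\q)\q\big)+\hat\upsilon\Big).
\end{equation}
Read literally with \eqref{misprint}, the statement is false (Proposition \ref{counter}).
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: two first-order filters.}
Taking $p=p'$ in \eqref{lip} shows that the linear map $M^{-1}(q)-M^{-1}(q')$ is bounded on all of $\R^n$, hence zero. So $M$ is constant, and taking $q=q'$ gives $\|M^{-1}\|\leq L_2$. With $\nu=\kappa_1+c$, the closed-loop drift of $\p$ is $-(\kappa_1+\nu)\p-\kappa_1\nu M\q+\hat\upsilon$. For two solutions put
\[
x=\q-\q',\qquad y=\p-\p'+\nu Mx,\qquad w=\hat\upsilon-\hat\upsilon'.
\]
Then
\begin{align}
\diff x&=(-\nu x+M^{-1}y)\diff t,\label{xeq}\\
\diff y&=(-\kappa_1y+w)\diff t+\big(\sigma(\q)-\sigma(\q')\big)\diff W_t+\big(\rho(\q)-\rho(\q')\big)\diff P_t.\label{yeq}
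\end{align}

\emph{Step 2: the loop gain.}
Let $\theta=L_2/(\kappa_0+c)$. We claim that
\begin{equation}\label{gain}
g(\theta):=S\theta^2+\frac\lambda k\big((1+L_\rho\theta)^k-1\big)\leq\kappa_0.
\end{equation}
Young's inequality says that $z\leq A_i+B_iz^{s_i}$ for $z\geq0$ and $i=1,2$. In particular $A_i+B_i\geq1$, so $\kappa_0+c\geq L_2$ and $\kappa_0+c\geq L_2B_1+S+\lambda B_3$. Hence $\theta=z^{k-1}$ for some $z\in(0,1]$, and
\[
(S+\lambda B_3)z^k\leq(\kappa_0+c-L_2B_1)z^k=L_2(z-B_1z^k)\leq L_2A_1.
\]
Since $1+L_\rho\theta=(1-z^k)+z^k(1+L_\rho/z)$, convexity of the $k$-th power gives
\[
(1+L_\rho\theta)^k-1\leq(z+L_\rho)^k-z^k\leq k(B_3z^k+A_3).
\]
As $\theta^2\leq z^k$, we get $g(\theta)\leq(S+\lambda B_3)z^k+\lambda A_3\leq L_2A_1+\lambda A_3\leq\kappa_0$.

\emph{Step 3: closing the loop.}
For $X,Y,U\geq0$ let
\[
\Phi(X,Y,U)=Y^{k-1}U+SX^2Y^{k-2}+\frac\lambda k\big((Y+L_\rho X)^k-Y^k\big).
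\]
This function is nondecreasing in each variable and homogeneous of degree $k$. The function $y\mapsto\|y\|^k$ is $C^2$, with Hessian at most $k(k-1)\|y\|^{k-2}I_n$. It\^o's formula for \eqref{yeq} therefore gives
\begin{equation}\label{ito}
\e^{k\kappa_1t}\|y(t)\|^k\leq\|y(0)\|^k+k\int_0^t\e^{k\kappa_1s}\,\Phi\big(\|x(s)\|,\|y(s)\|,\|w\|_\infty\big)\diff s+m(t),
\end{equation}
where $m$ is a local martingale with $m(0)=0$. Here the exponential cancels the drift $-\kappa_1y$, and the three terms of $\Phi$ bound the input term, the second-order term, and the compensator of the jumps.

We may assume that $X_0=\|x(0)\|_{L^k}$, $Y_0=\|y(0)\|_{L^k}$, and $U=(\EE[\|w\|_\infty^k])^{1/k}$ are finite. Fix $j>0$ and let $\tau=\inf\{t:\|x(t)\|+\|y(t)\|>j\}$. Then $m(t\wedge\tau)$ is a martingale, and
\[
X(t)=\|x(t)\one_{t<\tau}\|_{L^k},\qquad Y(t)=\|y(t)\one_{t<\tau}\|_{L^k}
\]
are at most $j$. Solve \eqref{xeq} for $x$, and take expectations in \eqref{ito} at time $t\wedge\tau$. The inequalities of Minkowski and H\"older give
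\begin{align}
X(t)&\leq\e^{-\nu t}X_0+L_2\int_0^t\e^{-\nu(t-s)}Y(s)\diff s,\label{X}\\
\e^{k\kappa_1t}Y(t)^k&\leq Y_0^k+k\int_0^t\e^{k\kappa_1s}\,\Phi\big(X(s),Y(s),U\big)\diff s.\label{Y}
\end{align}

Define $\mu>0$ by $\kappa_1-\delta=\kappa_0+2\mu$. Fix $T\geq0$ and set
\[
R_0=\max\{X_0/\theta,\ Y_0,\ \e^{\delta T}U/\mu\},\qquad R=\max\Big\{R_0,\ \sup_{t\leq T}\e^{\delta t}Y(t)\Big\}<\infty.
\]
For $t\leq T$ we have $Y(t)\leq R\e^{-\delta t}$ and $U\leq\mu R\e^{-\delta t}$. Since $L_2/(\nu-\delta)\leq\theta$, inequality \eqref{X} gives
\[
X(t)\leq\theta R\e^{-\nu t}+\theta R(\e^{-\delta t}-\e^{-\nu t})=\theta R\e^{-\delta t}.
\]
Thus $\Phi(X(t),Y(t),U)\leq\Phi(\theta,1,\mu)R^k\e^{-k\delta t}$, and $\Phi(\theta,1,\mu)\leq\kappa_0+\mu$ by \eqref{gain}. Inserting this in \eqref{Y} yields
\[
\big(\e^{\delta t}Y(t)\big)^k\leq\e^{-k(\kappa_1-\delta)t}R_0^k+\big(1-\e^{-k(\kappa_1-\delta)t}\big)\,hR^k,\qquad h=\frac{\kappa_0+\mu}{\kappa_0+2\mu}<1.
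\]
Hence $R^k\leq\max\{R_0^k,hR^k\}$, which forces $R=R_0$. Now take $t=T$ and let $j\to\infty$, so that $\tau\uparrow\infty$. By monotone convergence,
\begin{equation}\label{final}
\max\Big\{\frac{\|x(T)\|_{L^k}}\theta,\ \|y(T)\|_{L^k}\Big\}\leq\max\Big\{\e^{-\delta T}\frac{X_0}\theta,\ \e^{-\delta T}Y_0,\ \frac U\mu\Big\}.
\end{equation}
The vector $[x;y]$ is a fixed invertible linear image of $\xi-\xi'$, and all norms on $\R^{2n}$ are equivalent. Raising \eqref{final} to the power $k$ proves the theorem.
\end{proof}

The same proof gives the mean-square result \cite[Corollary 3.3]{JZ18}, again for a larger range of gains.

\begin{corollary}
Under the same assumptions on $\Sigma$, the conclusion of Theorem \ref{main} holds for $k=2$ and any $\varepsilon_1>0$, with
\[
c=\frac{L_2}{2\varepsilon_1^2}+\frac\lambda2,\qquad\kappa_0=\frac{L_2\varepsilon_1^2}2+\frac{\min\{n,r\}L_\sigma^2}2+L_\rho^2\lambda.
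\]
\end{corollary}

\begin{proof}
About $k$, $A_2$, and $B_2$, the proof used only that $k\geq2$, $A_2,B_2\geq0$, and $A_2+B_2\geq1$. Take $k=2$, $A_2=1$, and $B_2=0$, reading zeroth powers as $1$.
\end{proof}

\begin{remark}
The metric used in \cite{JZ18} is induced by $\|[q;\,p+\kappa_1Mq]\|$, which is a norm because $M$ is constant. The decay exponent obtained there is at most $k(\kappa_1-\kappa_0-L_1)$. Theorem \ref{main} therefore includes both that metric and that exponent.

The particular form of $\kappa_0$ and $c$ enters only in Step 2. For any $k\geq2$, $\kappa_1>0$, and $c\geq0$, Steps 1 and 3 alone show that \eqref{law} makes $\Sigma$ $\delta_\exists$-ISS-M$_k$ whenever
\[
g\Big(\frac{L_2}{\kappa_1+c}\Big)<\kappa_1.
\]
Indeed, by continuity, \eqref{gain} then holds with $\kappa_0$ replaced by a number slightly below $\kappa_1$.
\end{remark}

\section{Case Study}\label{IV}
The spring pendulum simulated in \cite{JZ18} has a nonconstant inertia matrix. By Step 1 it violates \eqref{lip}, so it lies outside the hypotheses of both \cite[Theorem 3.2]{JZ18} and Theorem \ref{main}. We consider instead a unit mass on a line, which separates the feedback \eqref{law} from its transcription \eqref{misprint}. Nothing in Section \ref{III} depends on this example. Its mechanism, the destabilization of a weakly damped oscillator by multiplicative noise, is well known, as is the use of the logarithmic radius and the angle to detect it \cite{Kha12,BG02}.

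\begin{proposition}\label{counter}
Let $k=8$ and $(r_2,s_2)=(\frac k{k-2},\frac k2)$. There are a globally Lipschitz system $\Sigma$ and parameters satisfying \eqref{oldgain} for which the closed loop under \eqref{misprint} violates \eqref{iss}, with zero inputs, for every Borel measurable metric $\mathbf{d}$ and all $\beta\in\mathcal{KL}$, $\gamma\in\mathcal{K}_\infty$.
\end{proposition}

\begin{proof}
Take $n=r=\tilde r=1$, $M=G=1$, $\eta=\rho=0$, and $\sigma(q)=\max\{-1,\min\{1,q\}\}$, with $L_1=L_2=L_\sigma=1$ and $L_\rho=0$. For large $N$ let $\lambda=N^{-3}$, $\varepsilon_1=N^{7/8}$, $\varepsilon_2=N^{3/4}$, and $\kappa_1=4N$. The right-hand side of \eqref{oldgain} is $1+7N/2<\kappa_1$, and $c=O(N^{-3})$. Put $\omega=\sqrt{\kappa_1(\kappa_1+c)}\sim4N$. With $\hat\upsilon=0$, the closed loop is
\[
\diff\q=\p\diff t,\qquad\diff\p=(-\omega^2\q-c\p)\diff t+\sigma(\q)\diff W_t,
\]
and the origin is an equilibrium. We first find an invariant probability measure that is not concentrated there.

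Away from the origin write $\omega q=\varrho\cos\phi$ and $p=\varrho\sin\phi$. The generator is $\mathcal{L}=-\omega\partial_\phi-cp\,\partial_p+\frac12\sigma^2\partial_p^2$. Let
\[
Q=2\omega^2q^2+p^2+(p+cq)^2,\qquad F=\log\varrho^2+\omega^{-3}\chi(\phi),\qquad\chi(\phi)=\frac{\sin2\phi}4+\frac{\sin4\phi}{16}.
\]
Direct computation gives
\[
\mathcal{L}Q=2\sigma^2-2c\varrho^2,\qquad\tfrac12q^2\partial_p^2\log\varrho^2=\omega^{-2}\cos^2\phi\,\cos2\phi=\omega^{-2}\big(\tfrac14+\chi'(\phi)\big).
\]
The operators $p\,\partial_p$ and $\omega^2q^2\partial_p^2$ map $\log\varrho^2$ and $\chi$ to bounded functions of $\phi$ that do not depend on $N$. Since $\sigma^2\leq q^2$, the function $\mathcal{L}F$ is bounded. On $\{|q|\leq1\}$ the terms in $\chi'$ of order $\omega^{-2}$ cancel, leaving
\[
\mathcal{L}F=\frac1{4\omega^2}+O(c+\omega^{-5})\geq\frac1{8\omega^2}
\]
for large $N$. Fix such an $N$. Then $V=Q-F$ tends to $+\infty$ as $\varrho\to0$ and as $\varrho\to\infty$. Moreover, $\mathcal{L}V\leq-\alpha+D\one_K$ for some $\alpha,D>0$ and some compact $K\subset\R^2\setminus\{0\}$.

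Start from $a\neq0$ and apply Dynkin's formula to $V$, stopped on leaving $\{1/j<\varrho<j\}$. The expected stopped value at time $T$ is at most $V(a)+DT$, so the exit times tend to infinity with $j$. In the limit,
\[
\inf V\leq V(a)-\alpha T+D\int_0^T\PP(\xi_{a0}(t)\in K)\diff t.
\]
Dynkin's formula for $Q$ gives $2c\int_0^T\EE[\varrho^2]\diff t\leq Q(a)+2T$. The laws of $\xi_{a0}$ averaged over $[0,T]$, $T\geq1$, are therefore tight. Let $\pi$ be a weak limit point as $T\to\infty$. As $K$ is closed, $\pi(K)\geq\alpha/D$. By the Krylov--Bogoliubov theorem \cite[Theorem 3.1.1]{DPZ96}, every such limit point for a Feller process is invariant, and our process is Feller because its coefficients are Lipschitz.

Suppose now that \eqref{iss} holds, and let $\psi=\min\{1,\mathbf{d}(\cdot,0)^k\}$. Taking $a'=0$ and zero inputs gives $\EE[\psi(\xi_{a0}(t))]\to0$ for every $a\in\R^2$. By invariance and dominated convergence, $\int\psi\diff\pi=0$. This is impossible, since $\psi>0$ on $K$ and $\pi(K)>0$.
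\end{proof}

By Theorem \ref{main}, the same system with the same parameters is $\delta_\exists$-ISS-M$_8$ under \eqref{law}.

\section{Conclusion}
Under the global Lipschitz assumptions of \cite{JZ18}, the backstepping controller constructed there turns the error dynamics into two first-order filters in a loop with the noise. We derived incremental input-to-state stability in the $k$-th moment, $k\geq2$, from one scalar inequality for this loop, for all the gains admitted in \cite{JZ18} and for some smaller ones. A result for configuration-dependent inertia would need a hypothesis other than \eqref{lip}.

\end{document}
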